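# SHARP SIMULTANEOUS ERROR BOUNDS FOR ESTIMATORS OF A CONDITIONAL MEDIAN

Claude

*Autonomous unpublished manuscript*

Truong (1989) showed that local medians estimate a Lipschitz conditional median at the optimal rates. We determine, with exact constants and for every smoothness $p$, which pointwise and $L^\infty$ error bounds one estimator can satisfy simultaneously, at all small error probabilities and under adversarial replacement of any $o(n)$ observations. A family of bounds is attainable exactly when every two of them obey one inequality. In the Lipschitz case a single estimator is, within an arbitrarily small relative margin, the best rate-optimal estimator at every such error probability and every such number of outliers. For every $p$, keeping the optimal $L^q$ rate raises the best $L^\infty$ constant by exactly the factor $2^{d/(2p+d)}$.

*AMS subject classifications.* Primary 62G08; secondary 62G35, 62C20.

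*Key words and phrases.* Conditional median, exact constant, adversarial contamination, sign test, modulus of continuity.

**1. Introduction.** Suppose that a real response $Y$ is observed with a $d$-dimensional covariate $X$, and write $\theta(x)$ for the median of $Y$ given $X=x$. Truong (1989) estimated a Lipschitz $\theta$ by local medians. He proved that the error is of order $n^{-1/(2+d)}$ at a point and in $L^q$ for $q<\infty$, and of order $(n^{-1}\log n)^{1/(2+d)}$ in $L^\infty$. The constants are unspecified, the $L^\infty$ bound uses its own bandwidth, and the sample is uncontaminated. We ask how small the constants can be when one estimator has to satisfy all these bounds, and when an unknown number of observations may have been replaced.

The rates are by now well understood. They are those of Stone (1980, 1982), and Chaudhuri (1991a, b) extended them to smoother quantile functions. Uniform expansions are in Guerre and Sabbah (2012), and adaptive procedures in Brown, Cai and Zhou (2008). Under contamination, rates were obtained by Du et al. (2018) in Huber's model, by Zhao and Wan (2023) for Lipschitz regression with adversarial responses (up to logarithms), and by Li and Neykov (2026) for $L^2$ loss over star-shaped classes.

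Exact constants are known for Gaussian regression without outliers, for one criterion at a time. Korostelev (1993) and Donoho (1994) found the $L^\infty$ constant, Gaïffas (2007) allowed a random design, and Korostelev (1996) treated large deviations. For a density at a point, Ma, Verchand and Samworth (2024) showed that one estimator serves all confidence levels up to constant factors. Conflicts between local and global risks were studied by Cai, Low and Zhao (2007). To our knowledge, neither the exact constants in the presence of outliers nor the exact trade-off between different bounds has been determined, even for Gaussian errors.

Several ideas below are borrowed. The use of optimal recovery follows Donoho (1994), and clipping a test statistic goes back to Huber (1965). Multiscale sign tests for median curves appear in Dümbgen and Johns (2004). Intersecting confidence intervals is the device of Lepski (1990) and Goldenshluger and Nemirovski (1997). Our pairwise condition is related to the constrained risk inequality of Brown and Low (1996) and the between-class modulus of Cai and Low (2005).

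Section 2 characterizes the attainable bounds and derives a sharp form of Truong's theorems. Section 3 contains the construction of the estimator and the proofs.

**2. Statement of results.** Let $U\subset\mathbf R^d$ be bounded and open, and let $C\subset U$ be compact with nonempty interior. Lebesgue measure is written $|\cdot|$, open balls are written $\mathbb B(x,\rho)$, and $\kappa_d=|\mathbb B(0,1)|$. Norms of estimation errors are taken over $C$, and all other norms over $\mathbf R^d$. Fix $p>0$ and put $\ell=\lceil p\rceil-1$ and $r=p/(2p+d)$. For an $\ell$ times continuously differentiable function $g$ on an open set, let
$$[g]_p=\max_{|\gamma|=\ell}\ \sup_{x\ne x'}\frac{|D^\gamma g(x)-D^\gamma g(x')|}{\|x-x'\|^{p-\ell}}.$$

The first condition fixes the smoothness of the median.

CONDITION 1. $[\theta]_p\le L$ on $U$.

The design need only be bounded below.

CONDITION 2. $P(X\in E)\ge f_0|E|$ for all Borel sets $E\subset U$.

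The last condition places mass on both sides of the median. It involves no moments and no continuity in $x$.

CONDITION 3. For $x\in U$ and $0<s\le\varepsilon_0$, both $P(Y>\theta(x)-s\mid X=x)$ and $P(Y<\theta(x)+s\mid X=x)$ are at least $\frac12+as$.

Let $\mathcal P$ be the class of distributions satisfying these conditions. The positive constants $L,f_0,a,\varepsilon_0$ are fixed, with $f_0|U|<1$ and $2a\varepsilon_0<1$. Truong's conditions, with his constants $M_0$ and $M_1$, imply ours with $p=1$, $L=M_0$ and $a=f_0=1/M_1$. The distributions in our lower bounds satisfy his conditions, so all results also hold for his class.

Let $(X_i,Y_i)$, $i\le n$, be a random sample from $P\in\mathcal P$. Estimators are jointly Borel in the sample and in $x$. Given an estimator $\hat\theta_n$, an integer $k\ge0$ and $t\geq 0$, let $F_x$ be the event that some replacement of at most $k$ of the pairs makes $|\hat\theta_n(x)-\theta(x)|>t$. The replacement may depend on the whole sample. The events $F_x$ and their union over $C$ are projections of Borel sets, hence universally measurable. For $0<\alpha<1$, the estimator has

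- the *pointwise guarantee* $(\alpha,k,t)$ if $P(F_x)\le\alpha$ for all $x\in C$ and $P\in\mathcal P$;
- the *uniform guarantee* $(\alpha,k,t)$ if $P(\bigcup_{x\in C}F_x)\le\alpha$ for all $P\in\mathcal P$.

Put $H=\log(1/\alpha)$ in the first case and $H=\log(1/\alpha)+(1-2r)\log n$ in the second. The *index* of the guarantee is $z=(\sigma,b)$, where
$$\sigma^2=\frac{H}{2a^2f_0n},\qquad b=\frac{k}{af_0n}.\tag{2.1}$$
For $\sigma,b\ge0$ define
$$\omega(\sigma,b)=\sup\{u(0):\ [u]_p\le2L\text{ on }\mathbf R^d,\ u=w+v,\ \|w\|_2\le\sigma,\ \|v\|_1\le b\}.\tag{2.2}$$
This modulus is of order $\sigma^{2r}+b^{p/(p+d)}$.

For $p\le1$ it is explicit. Let $\nu=2+d/p$, and define $A,B\ge0$ by
$$A^\nu=\frac{\nu(\nu-1)(2L)^{d/p}\sigma^2}{2\kappa_d},\qquad B^{\nu-1}=\frac{(\nu-1)(2L)^{d/p}\,b}{\kappa_d}.$$
Then $\omega(\sigma,b)$ is the unique root $\omega\ge B$ of
$$\omega^\nu-\nu B^{\nu-1}\omega+(\nu-1)B^\nu=A^\nu.\tag{2.3}$$
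For $p=d=1$ this reads $(\omega-B)^2(\omega+2B)=A^3$. For $p\le 1$ we also have
$$\omega(z+z')\le\omega(z)+\omega(z').\tag{2.4}$$

The first two theorems characterize the families of guarantees that can hold together.

THEOREM 1. *For every $\eta>0$ there are $c,\varepsilon>0$ with the following property. Let $n\ge1/\varepsilon$, let $D\subset[0,\infty)^2$, and let $R:D\to[0,\infty)$ satisfy*
$$R(z)+R(z')\ge\omega(z+z'),\qquad z,z'\in D.\tag{2.5}$$
*Then one estimator has all pointwise and uniform guarantees*
$$\bigl(\alpha,\ k,\ (1+\eta)R(z)+cn^{-r}\bigr)$$
*whose index $z$ belongs to $D$ and satisfies $\sigma+b\le\varepsilon$.*

THEOREM 2. *For every $\eta>0$ there is $\varepsilon>0$ with the following property. Let $n\ge1/\varepsilon$, and suppose an estimator has guarantees $(\alpha,k,t)$ and $(\alpha',k',t')$, each of either kind, with indices $z$ and $z'$. If $\alpha$, $\alpha'$, $\sigma+b$ and $\sigma'+b'$ are at most $\varepsilon$, then*
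$$t+t'\ge(1-\eta)\,\omega(z+z').$$
*A pointwise guarantee may be weakened here to $\int_CP(F_x)\,dx\le\alpha|C|$ for all $P\in\mathcal P$. Alternatively, if both guarantees are pointwise, they need only hold at one common point of $C$.*

The next theorem gives all three of Truong's rates with a single estimator.

THEOREM 3. *For every $\eta>0$ there are $c,\varepsilon>0$ and estimators $\hat\theta_n$, not depending on $\alpha$, $k$ or $q$, with the following properties.*

(a) *For $n\ge1/\varepsilon$, $\hat\theta_n$ has every pointwise and every uniform guarantee $(\alpha,k,t)$ with $\sigma+b\le\varepsilon$ and*
$$t=\begin{cases}(1+\eta)\,\omega(\sigma,b)+cn^{-r},&p\le1,\\ (1+\eta)\,\omega(\sigma,0)+cn^{-r}+c(k/n)^{p/(p+d)},&p>1.\end{cases}$$

(b) *For each $1\le q<\infty$ there is $c_q$ such that, with probability tending to one uniformly over $\mathcal P$,*
$$\|\hat\theta_n-\theta\|_q\le c_q\bigl\{n^{-r}+(k/n)^{(p+d/q)/(p+d)}\bigr\}$$
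*for all $k\le\varepsilon n$ and all replacements of at most $k$ observations.*

When $p\le1$ or $k=0$, no rate-optimal estimator improves on the leading term in (a), even if it is designed for one particular sequence of pairs $(\alpha,k)$.

THEOREM 4. *Let $\eta>0$ and let $\tilde\theta_n$ be any estimators. The symbol $O_p$ refers to uncontaminated samples and is uniform over $\mathcal P$.*

(a) *Suppose $\tilde\theta_n(x)-\theta(x)=O_p(n^{-r})$ at some $x\in C$. Then there are $c,\varepsilon>0$ such that, for large $n$, every guarantee $(\alpha,k,t)$ of $\tilde\theta_n$ at $x$ with $\alpha\le\varepsilon$ and $\sigma+b\le\varepsilon$ satisfies*
$$t\ge(1-\eta)\,\omega(\sigma,b)-cn^{-r}.$$

(b) *If $\|\tilde\theta_n-\theta\|_q=O_p(n^{-r})$ for some $1\le q<\infty$, the same conclusion holds for the uniform guarantees of $\tilde\theta_n$.*

In Truong's setting, without outliers, these results take the following form.

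COROLLARY. *Let $p=1$, $L=M_0$ and $a=f_0=1/M_1$. Put*
$$K=\frac{4\kappa_d}{(d+1)(d+2)(2M_0)^dM_1^3},\qquad c_*=\left\{\frac{d(d+1)(2M_0)^dM_1^3}{4\kappa_d}\right\}^{1/(d+2)}.$$
*Consider the properties*

(i) $\limsup_n\sup_{\mathcal P}P(|\hat\theta_n(x)-\theta(x)|>sn^{-r})\le\exp(-K's^{d+2})$ *for all large $s$;*

(ii) $\sup_{\mathcal P}P(\|\hat\theta_n-\theta\|_\infty>c'(n^{-1}\log n)^r)\to0$;

(iii) $\sup_{\mathcal P}P(\|\hat\theta_n-\theta\|_q>c_qn^{-r})\to0$ *for some $c_q$.*

*If $K'<K$ and $c'>c_*$, one sequence of estimators satisfies* (i) *at every $x\in C$,* (ii), *and* (iii) *for every $1\le q<\infty$. Property* (i) *is impossible for $K'>K$. Property* (ii) *with $c'<c_*$ is incompatible with* (iii) *for each such $q$. For* (ii) *alone, the infimum of the attainable $c'$ is $2^{-d/(d+2)}c_*$.*

REMARK 1. Apply Theorems 1 and 2 to a single guarantee with $\alpha\to0$ and $z\to0$. The smallest attainable $t$ is then $(\frac12+o(1))\,\omega(2z)$. For $k=0$ this is the counterpart of the Gaussian constants of Korostelev and Donoho, with $1/(2a)$ as the standard deviation of the noise.

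REMARK 2. By (3.1) below, the ratio of $\omega(z)$ to $\frac12\omega(2z)$ lies between $2^{d/(2p+d)}$, attained at $b=0$, and $2^{d/(p+d)}$, attained at $\sigma=0$. The first number is therefore the exact cost in $L^\infty$ of keeping the optimal $L^q$ rate. For $p\le1$ the second is the exact worst-case cost of not knowing $k$. It suffices by Theorem 3, and it is necessary by Theorem 2 with $k'=0$, $\alpha'=\alpha$ and $B/A\to\infty$.

REMARK 3. Truong's proof gives a pointwise tail whose exponent is quadratic in $s$. The Corollary raises the power to $d+2$ and identifies the best coefficient. By (2.3), the constant $c_*$ is unaffected by $k$ outliers if and only if $k=o\{n^r(\log n)^{1-r}\}$.

REMARK 4. The constants defining $\mathcal P$ are treated as known, and no claim is made about computation. The best constant in (iii) is not determined.

**3. Proofs.** The letter $c$ denotes positive constants, independent of $n$ and $P$, whose value may change from line to line.

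PROOF OF THEOREM 1. Suppose $[u]_p\le2L$ on a ball containing a unit cube. By Taylor's formula and the equivalence of norms on polynomials of degree $\ell$, a bound for $u$ on the cube gives bounds for its derivatives of order at most $\ell$ on the ball. The Arzelà–Ascoli theorem then gives the following *compactness property*. If $[u_j]_p\le2L$ on balls increasing to $\mathbf R^d$, and the $u_j$ are uniformly bounded on $[0,1]^d$, then a subsequence converges locally uniformly to some $u$ with $[u]_p\le2L$.

LEMMA 1. *The function $\omega$ is continuous, nondecreasing in each argument, and bounded above and below by positive multiples of $\sigma^{2r}+b^{p/(p+d)}$. Moreover,*
$$\omega(s^{p+d/2}\sigma,s^{p+d}b)=s^p\omega(\sigma,b)\quad(s>0),\qquad \omega(sz)\le s\,\omega(z)\quad(s\ge1).\tag{3.1}$$
*The supremum in (2.2) is unchanged if $u$ must have compact support and $|w|,|v|\le|u|$.*

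PROOF. Monotonicity is clear. The maps $u\mapsto s^pu(\cdot/s)$ and $u\mapsto u/s$ give (3.1). The lower estimate follows because $\omega(1,0)$ and $\omega(0,1)$ are positive. Integrating $u$ against a bounded, compactly supported kernel of bandwidth $h$ that reproduces polynomials of degree $\ell$ gives
$$u(0)\le c(h^p+\sigma h^{-d/2}+bh^{-d}).$$
Optimizing in $h$ gives the upper estimate. By translation and change of sign, every $u$ admitted in (2.2) has $\|u\|_\infty\le\omega(\sigma,b)$.

Let $z_j\to z$. For $s>1$ we eventually have $z_j\ge z/s$ coordinatewise, so $\liminf\omega(z_j)\ge\omega(z)$. For the reverse inequality, take nearly extremal functions $u_j=w_j+v_j$ for $z_j$. Every subsequence has a further subsequence along which $u_j\to u$ locally uniformly and $w_j\to w$ weakly in $L^2$. Then $\|w\|_2\le\sigma$, and the integral of $|u-w|$ over any ball is at most $b$. Hence $\limsup\omega(z_j)\le\omega(z)$.

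Projecting $w(x)$ onto the segment between $0$ and $u(x)$ increases neither $|w|$ nor $|u-w|$, and yields $|w|,|v|\le|u|$. Finally, let $\chi$ be smooth and compactly supported, with $0\le\chi\le1=\chi(0)$. The derivatives of $u$ up to order $\ell$ are bounded, so Leibniz's rule gives $[\chi(\cdot/\rho)u]_p\le2L+o(1)$ as $\rho\to\infty$. Multiplying $u,w,v$ by $\chi(\cdot/\rho)$ and by a constant tending to one from below proves the last assertion. □

A *probe* is a pair $(w,v)$ of bounded Borel functions with bounded support such that $\lambda=\sup|w|>0$, $wv\ge0$, and $v=0$ wherever $|w|<\lambda$. For a function $g$, put
$$T(g)=\sum_i|w(X_i)|\,s_i,\qquad s_i=\begin{cases}1,&w(X_i)\{Y_i-g(X_i)+w(X_i)+v(X_i)\}>0,\\-1,&\text{otherwise.}\end{cases}$$
We say that $g$ *passes* the probe if $T(g)>0$. This is a condition on the sign of a weighted local median of shifted residuals. Replacing one observation changes $T(g)$ by at most $2\lambda$.

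The next lemma shows that finitely many probes separate any two sufficiently distant smooth functions, with almost no loss in the constant.

LEMMA 2. *There are $\rho>\sqrt d$ and a finite set $\mathcal T$ of probes, supported in $\mathbb B(0,\rho)$ and with $\|w\|_2,\|v\|_1>0$, having the following property. Suppose that $1\le t\le2^p$, that $(1+\eta)\omega(z+z')\le t$, that $[u]_p\le2L$ on $\mathbb B(0,\rho)$, and that $\max_{[0,1]^d}|u|\ge t$. Then $\mathcal T$ contains $(w,v)$ and $(w',v')$ such that $w'$ is a negative multiple of $w$,*
$$\|w\|_2>\sigma,\quad\|v\|_1>b,\quad\|w'\|_2>\sigma',\quad\|v'\|_1>b',$$
*and*
$$w\,(u-w-v+w'+v')\ge0.\tag{3.2}$$

PROOF. Write $u^\lambda=\max\{-\lambda,\min(u,\lambda)\}$. Say that $u$ *dominates* $\phi$ if $\phi(u-\phi)\ge0$ everywhere.

First, if $u$ has no decomposition $w+v$ with $\|w\|_2\le\sigma$ and $\|v\|_1\le b$, then some $\lambda\in(0,\infty)$ satisfies
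$$\|u^\lambda\|_2>\sigma,\qquad\|u-u^\lambda\|_1>b.\tag{3.3}$$
Indeed, let $\lambda_0=\inf\{\lambda>0:\|u-u^\lambda\|_1\le b\}\in[0,\infty]$. If (3.3) never holds, monotone convergence gives $\|u^{\lambda_0}\|_2\le\sigma$ and $\|u-u^{\lambda_0}\|_1\le b$, which is such a decomposition.

Next fix $t,\sigma,b$ with $\omega(\sigma,b)<t$. Consider the pairs $(\phi,\lambda)$ in which $\lambda>0$ is rational, $\phi$ is a finite rational combination of indicators of dyadic cubes, and (3.3) holds for $\phi$. Enumerate them as $(\phi_j,\lambda_j)$. We claim that, for some $N$ and some ball containing $[0,1]^d$ and the supports of $\phi_1,\dots,\phi_N$, every $u$ with $[u]_p\le2L$ on the ball and $\max_{[0,1]^d}|u|\ge t$ dominates one of $\phi_1,\dots,\phi_N$.

Otherwise there are counterexamples $u_N$ on balls increasing to $\mathbf R^d$. Multiplication by a number in $(0,1]$ creates no new domination, so we may assume $\max_{[0,1]^d}|u_N|=t$. A subsequence converges locally uniformly to some $u$ with $[u]_p\le2L$ and $\|u\|_\infty\ge t>\omega(\sigma,b)$. Hence $u$ satisfies (3.3) for some $\lambda$.

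The continuous function $u$ is a pointwise limit of rational dyadic step functions $\phi$ with this property: on the closure of each cube where $\phi\ne0$, the function $u$ has the sign of the value on that cube and strictly larger modulus. By Fatou's lemma, one such $\phi$ satisfies (3.3) with a rational $\lambda$, so it equals some $\phi_j$. Then $u_N$ dominates $\phi_j$ for all large $N$ in the subsequence. This contradiction proves the claim.

Finally, the set of $(t,\sigma,b,\sigma',b')$ allowed in the lemma is compact, by Lemma 1. For each of its points choose
$$t_1<t,\quad\sigma_1>\sigma,\quad b_1>b,\quad\sigma_1'>\sigma',\quad b_1'>b'$$
with $\omega(\sigma_1+\sigma_1',b_1+b_1')<t_1$. The displayed inequalities define a neighborhood of the point, and finitely many such neighborhoods cover the set. For each of them apply the claim to $(t_1,\sigma_1+\sigma_1',b_1+b_1')$. For each resulting $(\phi,\lambda)$, put $W=\phi^\lambda$ and $V=\phi-W$, and include in $\mathcal T$ the probes
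$$(w,v)=\Bigl(\frac{\sigma_1W}{\sigma_1+\sigma_1'},\frac{b_1V}{b_1+b_1'}\Bigr),\qquad(w',v')=(w-W,\ v-V).$$
They have the required norms. Since $w+v-w'-v'=\phi$, (3.2) holds whenever $u$ dominates $\phi$. Take $\rho$ so that $\mathbb B(0,\rho)$ contains all the balls used. □

Define $\zeta$ by $1-\zeta=(1+\eta)^{-1}$. Call a probe *bad* if, on the uncontaminated sample,
$$T(\theta)\le2\lambda(1-\zeta)af_0n\|v\|_1.$$

LEMMA 3. *If a probe is supported in $U$ and $\sup|w+v|\le\min(\varepsilon_0,\sqrt\zeta/a)$, then it is bad with probability at most*
$$\exp\{-2(1-\zeta)a^2f_0n\|w\|_2^2\}.\tag{3.4}$$

PROOF. Where $w(X_i)\ne0$, Condition 3 gives $E(s_i\mid X_i)\ge2a|w+v|(X_i)$. Hoeffding's lemma therefore yields
$$E\bigl(e^{-2a|w(X_i)|s_i}\mid X_i\bigr)\le e^{-y(X_i)},\qquad y=2a^2w^2+4a^2\lambda|v|.$$
Write $P^X$ for probability given the design. By Markov's inequality,
$$P^X(\text{bad})\le\exp\Bigl\{4a^2\lambda(1-\zeta)f_0n\|v\|_1-\sum_iy(X_i)\Bigr\}.\tag{3.5}$$
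Since $0\le y\le2a^2(w+v)^2\le2\zeta$, we have $e^{-y}\le1-(1-\zeta)y$. Condition 2 now gives $Ee^{-y(X_i)}\le\exp\{-(1-\zeta)f_0\int y\}$. Taking expectations in (3.5) proves (3.4). □

We now construct the estimator. Consider the dyadic cubes $Q=x_Q+\delta[0,1)^d$ that meet $C$ and have side $\delta=\delta_Q\in[\delta_-,\delta_+]$. Attach to $Q$ the probes
$$\delta^p(w,v)\bigl((\cdot-x_Q)/\delta\bigr),\qquad(w,v)\in\mathcal T.$$
They are supported in $\mathbb B_Q=\mathbb B(x_Q,\rho\delta)$. For fixed $c_1,c_2>0$, every attached probe satisfies
$$c_1\delta^{p+d/2}\le\|w\|_2\le c_2\delta^{p+d/2},\qquad\|v\|_1\ge c_1\delta^{p+d}.\tag{3.6}$$
Choose the constant $\delta_+$ so small that $\mathbb B_Q\subset U$ and Lemma 3 applies to all attached probes. Let $\delta_-$ be the smallest power of two that is at least $c_3n^{-1/(2p+d)}$, where $c_3\ge1$ is chosen below.

For $x\in C$, let $\mathcal G_x(z)$ consist of the functions $g$ with $[g]_p\le L$ on $U$ that pass, on the observed sample, every probe that is attached to a cube containing $x$ and satisfies
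$$\|w\|_2>(1+\eta)\sigma,\qquad\|v\|_1>(1+\eta)b.\tag{3.7}$$
Discard from $D$ the points with $\sigma+b>\varepsilon$. If $\varepsilon$ is small, then for $z,z'\in D$, $g\in\mathcal G_x(z)$ and $g'\in\mathcal G_x(z')$,
$$|g(x)-g'(x)|<\Delta:=\max\{(1+\eta)^2\omega(z+z'),\ \delta_-^p\}.\tag{3.8}$$

To see this, choose a dyadic $\delta$ with $\delta^p\le\Delta<(2\delta)^p$. It lies in $[\delta_-,\delta_+]$ when $\varepsilon$ is small. Let $Q$ be the cube of side $\delta$ containing $x$, and suppose (3.8) fails. By (3.1), Lemma 2 applies with $u=\delta^{-p}(g-g')(x_Q+\delta\,\cdot)$, with $t=\Delta/\delta^p$, and with the pair $(1+\eta)(\sigma\delta^{-p-d/2},b\delta^{-p-d})$ and its primed version. We obtain probes $(w,v)$ and $(w',v')$, attached to $Q$, which are passed by $g$ and $g'$ respectively. By (3.2),
$$w\,(Y-g'+w'+v')\ge w\,(Y-g+w+v)$$
at every observation. As $w'$ is a negative multiple of $w$, no observation has $s_i=1$ in both tests, and the two tests have proportional weights. Their statistics cannot both be positive. This proves (3.8).

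Put $\tilde R=(1+\eta)^2R+\delta_-^p$ and define
$$\hat\theta_n(x)=\sup\{g(x)-\tilde R(z):\ z\in D,\ g\in\mathcal G_x(z)\},\tag{3.9}$$
with the value zero if the set is empty. Only finitely many lists of probes occur, and passing a probe is an open condition on $g$ under locally uniform convergence. The supremum thus reduces to a countable one, and $\hat\theta_n$ is Borel. By (2.5), $\Delta\le\tilde R(z)+\tilde R(z')$. Hence (3.8) shows that $\hat\theta_n$ is finite and that
$$z\in D,\ \theta\in\mathcal G_x(z)\quad\Longrightarrow\quad|\hat\theta_n(x)-\theta(x)|\le\tilde R(z).\tag{3.10}$$

Consider a guarantee with index $z\in D$. Let $E_x$ be the event that no cube containing $x$ has a bad probe with $\|w\|_2>(1+\eta)\sigma$. On $E_x$, each probe used in $\mathcal G_x(z)$ has $T(\theta)>2\lambda k$ before contamination. Thus $\theta\in\mathcal G_x(z)$ after any $k$ replacements.

If $\|w\|_2>(1+\eta)\sigma$, then
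$$(1-\zeta)\|w\|_2^2\ge\sigma^2+\eta(1+\eta)^{-2}\|w\|_2^2.$$
By (2.1) and (3.6), the bound (3.4) is then at most $e^{-H}\exp(-c_4n\delta^{2p+d})$, where $c_4>0$ does not depend on $c_3$. Choose $c_3$ so large that
$$(1+|U|)\,\#\mathcal T\sum_{\text{dyadic }\delta\ge\delta_-}\exp(-c_4n\delta^{2p+d})\le1.$$
There are at most $|U|\delta^{-d}\le|U|n^{1-2r}$ cubes of each size. Consequently
$$P(E_x^c)\le e^{-H},\qquad P\Bigl(\bigcup_{x\in C}E_x^c\Bigr)\le n^{1-2r}e^{-H}.$$
The first bound equals $\alpha$ for a pointwise guarantee, and the second equals $\alpha$ for a uniform one. Since $\delta_-^p\le cn^{-r}$ and $\eta$ is arbitrary, (3.10) proves the theorem. □

PROOF OF THEOREM 2. Suppose the assertion fails for some $\eta\in(0,1)$. Along a sequence $n\to\infty$ there are then estimators and guarantees with $\alpha,\alpha'\to0$, $z,z'\to0$ and
$$t+t'<(1-\eta)\delta^p,\qquad\text{where }\delta^p=\omega(z+z')\to0.$$
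By Lemma 1, the pairs $(\sigma\delta^{-p-d/2},b\delta^{-p-d})$ and their primed versions are bounded. In particular, $n\delta^{2p+d}\ge cH\to\infty$. Pass to a subsequence on which they converge to $(\bar\sigma,\bar b)$ and $(\bar\sigma',\bar b')$, and on which the kinds of the guarantees are fixed. Then $\omega(\bar\sigma+\bar\sigma',\bar b+\bar b')=1$.

Put $\beta=1-\eta/2$. Take a nearly extremal function as in the last assertion of Lemma 1, multiply it by $\beta$, and split its two components proportionally. This gives a compactly supported $u=w+v+w'+v'$ with $[u]_p\le2L$, $u(0)>1-\eta$, and
$$\|w\|_2\le\beta\bar\sigma,\quad\|v\|_1\le\beta\bar b,\quad\|w'\|_2\le\beta\bar\sigma',\quad\|v'\|_1\le\beta\bar b'.\tag{3.11}$$
Each of the four components is bounded in modulus by $|u|$.

*A family of distributions.* Take $\rho$ so large that $u$ is supported in $\mathbb B(0,\rho/4)$ and $\|D^\gamma u\|_\infty\le L(\rho/2)^{p-\ell}$ for $|\gamma|=\ell$. Choose disjoint balls $\mathbb B(x_j,\rho\delta/2)\subset C$, $j\le M$, with $M$ of order $\delta^{-d}$. We call them cells. In the common-point version of the theorem, take instead one cell in $U$ centered at that point. Put $u_j=\delta^pu((\cdot-x_j)/\delta)$, and define $w_j,v_j,w_j',v_j'$ likewise. By the choice of $\rho$,
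$$\theta_\xi=\tfrac12\sum_j\xi_ju_j,\qquad\xi\in\{-1,1\}^M,$$
satisfies Condition 1.

Fix $\beta<\beta_1<\beta_2<1$. Choose $a_1>a$ and $f_1>f_0$ so close to $a$ and $f_0$ that
$$2a_1\varepsilon_0<1,\qquad f_1|U|<1,\qquad\beta(a_1/a)^2f_1/f_0<\beta_1.$$
Let $X$ have a density equal to $f_1$ on $U$. Let $Y=S|Y|$, where $|Y|$ is uniform on $(0,1/(2a_1))$ and independent of $(X,S)$, and the sign $S$ has conditional mean
$$\tau(X)=\frac{2a_1\theta_\xi(X)}{1-2a_1|\theta_\xi(X)|}.$$
The conditional density of $Y$ is $a_1(1+\tau\operatorname{sgn}y)$ on $|y|<1/(2a_1)$, and its median is $\theta_\xi$. Since $\tau\to0$ uniformly, these distributions lie in $\mathcal P$ for large $n$. In Truong's setting they also satisfy his upper bounds when $a_1,f_1$ are close enough to $a,f_0$. Draw $\xi$ uniformly. The guarantees continue to hold under this mixture.

*One cell.* For $X_i$ in cell $j$, put $\tilde a_i=a_1/(1-a_1|u_j(X_i)|)$ and
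$$y_i=2\tilde a_iw_j(X_i),\qquad e_i=2\tilde a_iv_j(X_i),\qquad\mu_i=\tilde a_iu_j(X_i)-y_i-e_i.$$
Define $y_i',e_i'$ in the same way from $w_j',v_j'$. The numbers $y_i,e_i,y_i',e_i',\mu_i$ are uniformly $O(\delta^p)$. The mean of $S_i$ is $\mu_i+y_i+e_i$ if $\xi_j=1$, and $\mu_i-y_i'-e_i'$ if $\xi_j=-1$.

Call the cell *regular* if the sums over its design points satisfy
$$\sum y_i^2\le2\beta_1H,\qquad\sum|e_i|\le2\beta_1k,\tag{3.12}$$
together with the primed versions of these inequalities. If $\bar\sigma=0$, the first sum vanishes almost surely. If $\bar\sigma>0$, then by (2.1) and (3.11) its mean is at most $(2+o(1))\beta^2(a_1/a)^2(f_1/f_0)H$, and its variance is $O(n\delta^{4p+d})=o(H^2)$. Similarly, the second sum vanishes if $\bar b=0$. If $\bar b>0$, then $k$ is of order $n\delta^{p+d}\to\infty$, the mean is at most $(2+o(1))\beta(a_1/a)(f_1/f_0)k$, and the variance is $o(k^2)$.

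Each cell is therefore regular with probability tending to one. Let $J$ be the set of regular cells and $m=\#J$. By Markov's inequality, $P(m\ge M/2)\to1$.

Condition on the design and fix $j\in J$. In this cell draw independent signs $S_i^0$ with means $\mu_i$. The likelihood ratio of the means $\mu_i+y_i$ to the means $\mu_i$ is
$$\Lambda=\prod_i(1+d_i),\qquad d_i=\frac{y_iS_i^0}{1+\mu_iS_i^0}.$$
The $d_i$ are independent and centered, with $|d_i|\le(1+o(1))|y_i|$. Hence
$$\log\Lambda\ge\sum d_i-(\tfrac12+o(1))\sum y_i^2.$$
Put $\pi_*=e^{-\beta_2H}$ if $\bar\sigma>0$, and $\pi_*=1$ otherwise. By (3.12) and Chebyshev's inequality, $\Lambda\ge\pi_*$ with probability tending to one.

Form $S^1$ from $S^0$ as follows. Whenever $e_iS_i^0<0$, reverse the $i$th sign, independently, with probability $|e_i|/\{1+(\mu_i+y_i)S_i^0\}$. This operation turns independent signs with means $\mu_i+y_i$ into independent signs with means $\mu_i+y_i+e_i$. When it is applied to $S^0$, the number of reversals is a sum of independent indicators with mean at most $(\beta_1+o(1))k$. There are no reversals unless $k\to\infty$.

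For large $n$, uniformly over regular cells and designs, the event
$$G_j=\{\Lambda\ge\pi_*\text{ and at most }k\text{ signs are reversed}\}$$
thus has probability at least $7/8$. For every set $E$ of sign vectors in cell $j$,
$$P^X(S\in E\mid\xi_j=1)=E^X\bigl(\Lambda1_{\{S^1\in E\}}\bigr)\ge\pi_*P^X(S^1\in E,\ G_j).\tag{3.13}$$
The same construction with $-y_i',-e_i',H',k'$, starting from the same law of $S^0$, gives the analogue of (3.13) for $\xi_j=-1$.

*Combining the cells.* The $j$th *hybrid sample* is a sample from the mixture in which the signs in cell $j$ are replaced by $S^0$. Choose $\rho_0>0$ so that $u>1-\eta$ on $\mathbb B(0,\rho_0)$. Let $x$ range over $\mathbb B(x_j,\rho_0\delta)$; in the common-point version, take only $x=x_1$. For the estimator computed from the $j$th hybrid sample, set
$$q_j(x)=P^X\bigl(|\hat\theta_n(x)-\tfrac12u_j(x)|>t\bigr),\qquad q_j'(x)=P^X\bigl(|\hat\theta_n(x)+\tfrac12u_j(x)|>t'\bigr).$$
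Since $u_j(x)>t+t'$, we have $q_j(x)+q_j'(x)\ge1$.

Average over $x$ and over $j\in J$. One of the two averages is at least $\frac12$. The two guarantees play symmetric roles, so we may assume, along a subsequence, that the design event
$$\Gamma=\{m\ge M/2\text{ and the average of }q_j(x)\text{ is at least }\tfrac12\}$$
has probability at least $\frac13$. We show that the first guarantee fails.

Let $0<\pi\le\pi_*$. Consider the measure on the values of $(\xi_j,\text{signs in cell }j)$ that is carried by $\{\xi_j=1\}$ and equals $\frac\pi2P^X(S^1\in\cdot\,,G_j)$ there. Let $\psi_j$ be its density with respect to the actual conditional law of these variables. By (3.13), $0\le\psi_j\le1$. Given the design, the $\psi_j$ are independent and $E^X\psi_j\le\pi/2$. On $G_j$, the hybrid sample arises from the sample with signs $S^1$ by at most $k$ replacements. Therefore
$$E^X(\psi_j1_{F_x})\ge\frac\pi2\Bigl\{q_j(x)-\frac18\Bigr\}.\tag{3.14}$$

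Suppose the first guarantee is pointwise, and take $\pi=\pi_*$. Summing and integrating (3.14) on $\Gamma$ gives $\int_CP(F_x)\,dx\ge c\pi_*$. In the common-point version it gives $P(F_{x_1})\ge c\pi_*$. Since $\pi_*\ge\alpha^{\beta_2}$ and $\alpha\to0$, this contradicts the guarantee.

Suppose instead that it is uniform. Then $M\pi_*/\alpha\to\infty$. This is clear if $\bar\sigma=0$. If $\bar\sigma>0$, then $\delta^{2p+d}$ is of order $H/n$, so $M/\alpha$ is of order $e^HH^{-(1-2r)}$, and the assertion follows from $\beta_2<1$. On $\Gamma$ we may therefore take $\pi=32\alpha/m$. Bonferroni's inequality gives
$$\sum_{j\in J}\psi_j-\sum_{j<j'}\psi_j\psi_{j'}\le1-\prod_{j\in J}(1-\psi_j)\le1.$$
With $F=\bigcup_xF_x$, it follows from (3.14) that on $\Gamma$
$$P^X(F)\ge\frac{m\pi}2\cdot\frac38-\frac{(m\pi)^2}8=6\alpha-128\alpha^2.$$
Thus $P(F)\ge2\alpha-43\alpha^2>\alpha$ for large $n$, again a contradiction. □

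PROOF OF THEOREM 3. Use the estimator (3.9) with $R=\omega$. For $p\le1$ take $D=[0,\infty)^2$. Then (2.5) is (2.4), which is proved at the end of this section, and (a) follows from Theorem 1.

For $p>1$ take $D=[0,\infty)\times\{0\}$. Here $\omega(\sigma,0)=\omega(1,0)\sigma^{2r}$ is subadditive, so (2.5) holds. Given a guarantee with index $(\sigma,b)$, put
$$\tilde\sigma=\max\{\sigma,\ c\,b^{(p+d/2)/(p+d)}\}.$$
If $c$ is large, (3.6) shows that every attached probe with $\|w\|_2>(1+\eta)\tilde\sigma$ satisfies (3.7). On $E_x$ we therefore have $\theta\in\mathcal G_x(\tilde\sigma,0)$ after any $k$ replacements. Now (3.10) gives (a), provided the $\varepsilon$ in the statement is small enough that $(\tilde\sigma,0)$ has not been discarded from $D$.

For (b), call a cube $Q$ *bad* if one of its probes is bad. Call it *hit* if more than $(1-\zeta)af_0c_1n\delta_Q^{p+d}$ replaced observations have their old or new design point in $\mathbb B_Q$. If $Q$ is neither bad nor hit, then $\theta$ passes all its probes on the contaminated sample.

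Let $\delta(x)$ be the largest side of a bad or hit cube containing $x$, and let $\delta(x)=\delta_-$ if there is none. By (3.6), $\theta\in\mathcal G_x(c_2\delta(x)^{p+d/2},0)$. Hence (3.10) gives
$$|\hat\theta_n(x)-\theta(x)|\le c\,\delta(x)^p,\tag{3.15}$$
provided $\delta(x)$ is below a fixed positive constant.

Go through the hit cubes in order of decreasing size, and select a cube when its ball $\mathbb B_Q$ misses the balls already selected. Each hit cube lies in the threefold enlargement of a selected ball whose cube is at least as large. The selected sides $\delta_l$ satisfy $\sum_l\delta_l^{p+d}\le ck/n$, because a replaced observation is counted at most twice. Since $pq+d\ge p+d$,
$$\int_C\max_{\text{hit }Q\ni x}\delta_Q^{pq}\,dx\le c\sum_l\delta_l^{pq+d}\le c(k/n)^{(pq+d)/(p+d)}.\tag{3.16}$$

For the bad cubes we use a conditional variance argument, as Truong did. With $y$ as in Lemma 3, let $\Omega_n$ be the event that $\sum_iy(X_i)\ge(1-\zeta)nf_0\int y$ for all attached probes. There are $O(n)$ probes, and each has $\int y\ge c\delta_-^d\sup y$. The multiplicative Chernoff bound gives
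$$P(\Omega_n^c)\le O(n)\exp(-cn\delta_-^d)\to0.$$
On $\Omega_n$, the right side of (3.5) is at most (3.4).

Let $Z_j$ be the total volume of the bad cubes of side $2^j\delta_-$. Given the design, the indicators of badness of two cubes are independent when their balls are disjoint. Each ball meets a bounded number of others of the same size. Thus, on $\Omega_n$ and for some $c_5>0$,
$$E^XZ_j\le c\exp(-c_52^j),\qquad\operatorname{Var}^XZ_j\le c(2^j\delta_-)^d\exp(-c_52^j).$$
The sum $\sum_j2^{jpq}Z_j$ therefore has bounded conditional mean and conditional standard deviation $O(\delta_-^{d/2})$. By Chebyshev's inequality, with probability tending to one uniformly over $\mathcal P$,
$$\sum_{\text{bad }Q}\delta_Q^{pq+d}=\delta_-^{pq}\sum_j2^{jpq}Z_j\le cn^{-rq}.\tag{3.17}$$

This event does not depend on the replacements. On it the sides of all bad cubes tend to zero. All hit cubes are small when $k\le\varepsilon n$ and $\varepsilon$ is small. Hence (3.15) applies throughout $C$, and (3.15)–(3.17) prove (b). □

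PROOF OF THEOREM 4. Let $\varepsilon<1$ be as in Theorem 2. In case (a) there is a $c$ such that, for large $n$, $\tilde\theta_n$ has the guarantee $(\varepsilon,0,cn^{-r})$ at $x$.

In case (b) there is a $c_0$ such that, for large $n$, $\|\tilde\theta_n-\theta\|_q\le c_0n^{-r}$ with probability at least $1-\varepsilon/2$. On that event the error exceeds $cn^{-r}$ on a set of measure at most $(c_0/c)^q$. For large $c$ the guarantee $(\varepsilon,0,cn^{-r})$ therefore holds in the weakened, integrated sense.

In both cases the index $z'$ of this guarantee tends to zero. Theorem 2 gives
$$t+cn^{-r}\ge(1-\eta)\omega(z+z')\ge(1-\eta)\omega(z).\qquad\square$$

PROOF OF THE COROLLARY. By (2.1) and (2.3), $\omega(\sigma,0)=\{H/(Kn)\}^r$. Also $c_*=\{(1-2r)/K\}^r$. The positive assertion follows from Theorem 3 with small $\eta$, using $\alpha=\exp(-K's^{d+2})$ for (i) and $\alpha=1/\log n$ for (ii).

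Suppose (i) holds with $K'>K$, and fix $K<K''<K'$. Then the error at $x$ is $O_p(n^{-r})$. Theorem 4(a) with $\alpha=\exp(-K''s^{d+2})$ gives $s\ge(1-\eta)(K''/K)^rs-c$ for all large $s$. This is false for small $\eta$.

If (ii) holds, let $\alpha$ be the larger of $1/\log n$ and the supremum in (ii). Then $\alpha\to0$ and $H=(1-2r+o(1))\log n$. If (iii) also holds, Theorem 4(b) gives $c'\ge c_*$. The last assertion follows from Theorems 1 and 2 applied to one guarantee, since $\frac12\omega(2\sigma,0)=2^{2r-1}\omega(\sigma,0)$. □

PROOF OF (2.3) AND (2.4). Let $p\le1$. By continuity we may assume $\sigma,\sigma'>0$. For any bounded probability density $J$ and any $u$ admitted in (2.2),
$$u(0)\le\Psi(J,z):=2L\int\|x\|^pJ(x)\,dx+\sigma\|J\|_2+b\|J\|_\infty.\tag{3.18}$$

The left side of (2.3) increases from $0$ to $\infty$ on $[B,\infty)$, so the equation has a unique root $h>B$. Put
$$\phi(x)=(h-2L\|x\|^p)_+,\qquad w=\min(\phi,h-B),\qquad v=\phi-w.$$
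Then $[\phi]_p\le2L$. Integration over level sets gives
$$\|v\|_1=\frac{\kappa_d}{(2L)^{d/p}}\int_0^Bs^{\nu-2}\,ds=b,\qquad\|w\|_2^2=\frac{2\kappa_d}{(2L)^{d/p}}\int_B^h(h-s)s^{\nu-2}\,ds=\sigma^2.$$
Thus $\omega(z)\ge h$. For $J_z=w/\int w$,
$$h-2L\int\|x\|^pJ_z(x)\,dx=\int(w+v)J_z=\sigma\|J_z\|_2+b\|J_z\|_\infty.$$
Hence $\Psi(J_z,z)=h$, and (3.18) gives $\omega(z)=h$. This is (2.3).

Finally, $\|x+x'\|^p\le\|x\|^p+\|x'\|^p$, and convolution with a probability density increases neither the $L^2$ norm nor the $L^\infty$ norm. Therefore
$$\omega(z+z')\le\Psi(J_z*J_{z'},z+z')\le\Psi(J_z,z)+\Psi(J_{z'},z')=\omega(z)+\omega(z').\qquad\square$$
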